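# Empirical Bernstein Stopping under Changing Variance: The Union Bound Is Paid Along Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping rules such as EBStop need many empirical Bernstein intervals to hold at once, and they pay for this with a union bound. We determine how much of this payment is necessary when the observations are bounded and share a conditional mean, while their variance may change arbitrarily. Call a sequence of intervals a *chain* if the accumulated variance at least doubles and the radius at least halves at each step. We show that the best possible failure probability of a family of intervals is the largest sum of its nominal failure probabilities $d$ along a chain, up to constants and powers of $\log(3/d)$ in each term. The upper bound uses weighted means and allows martingale dependence. The lower bound holds for every estimator, already on independent data, and counts the intervals whose variance term sufficiently dominates the range term. Under the same restriction, and with weaker constants in the exponent, chains also limit the deadlines that any relative-error stopping rule can meet.

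## 1. Introduction

An algorithm that samples until its estimate is good enough must be able to trust its error bars whenever it looks at them. The EBStop rule of Mnih, Szepesvári and Audibert (2008) gives its $t$-th empirical Bernstein interval a failure probability $d_t$ and requires $\sum_t d_t\le\delta$. Their EBGStop rule improves on this by paying once per geometric block of time. Later confidence sequences pay once per geometric block of accumulated variance, and remain valid for dependent data (Howard et al., 2021; Chugg & Ramdas, 2025).

We ask how far the condition $\sum_t d_t\le\delta$ can be relaxed. We allow any estimator and any family of intervals indexed by time and empirical variance. The data are a bounded stream with a fixed conditional mean and an arbitrary noise level, as when the samples come from an unbiased simulator that is being tuned online.

The answer involves two scales together. A new interval needs a new share of $\delta$ only when it has *both* more accumulated variance *and* a smaller radius than an earlier one. Suppose that all intervals use the same logarithmic factor $x=\log(3/d)$ and that the longest chain has length $H$. Then the value needed for overall failure probability $\delta<1/8$ is

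$$x=\log(H/\delta)\pm O(\log\log(H/\delta)),$$

provided that the variance terms sufficiently dominate the range terms. This determines the optimal radii, including their leading constant.

Earlier lower bounds for repeated inspection concern i.i.d. data. They begin with the iterated-logarithm bound of Farrell (1964) and include those of Chen and Li (2015), Duchi and Haque (2024), and Agrawal et al. (2026). For i.i.d. data the variance grows linearly in time, so the two scales cannot be separated. We exhibit a family of intervals that is valid for i.i.d. data, but whose minimax failure probability is one for independent data.

On the algorithmic side, Waudby-Smith and Ramdas (2024) introduced the weighted empirical Bernstein bound that we use, and Hadad et al. (2021) used weights to stabilize a changing variance. At a single horizon, Martinez-Taboada and Ramdas (2026) obtain martingale-valid intervals whose width on i.i.d. data is asymptotically smaller than ours. Weights tuned to one target accuracy have been used to remove logarithmic factors from stopping times (arXiv:2612.06471). Our contribution is the matching pair of bounds for arbitrary families.

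Section 2 develops the weights. Section 3 proves the characterization, Section 4 applies it to stopping rules, and Section 5 lists what remains open.

## 2. Sample Means vs. Weighted Means

We rescale so that the range is $R=1$. A sequence $X_1,X_2,\dots$ adapted to a filtration $(\mathcal F_t)$ is *admissible* if it stays in an interval of length one and $\mathbb E[X_t\mid\mathcal F_{t-1}]=\mu$ for all $t$. The interval need not be known. Write

$$V_t=\sum_{s\le t}(X_s-\overline X_t)^2=t\,\overline\sigma_t^2\le t/4 .$$

For i.i.d. data and fixed $t$, the empirical Bernstein bound (Audibert et al., 2007) gives, with probability at least $1-3e^{-x}$,

$$|\overline X_t-\mu|\le\frac{\sqrt{2V_tx}+3x}{t}.\tag{1}$$

Let $\psi(\lambda)=-\log(1-\lambda)-\lambda$. Put $y_1=1/4$ and $y_t=(X_t-\overline X_{t-1})^2$ for $t\ge2$, so that $V_t-V_{t-1}=(1-1/t)y_t$ for $t\geq 2$. For admissible data and predictable $\lambda_t\in[0,1)$,

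$$\mathbb E\big[\exp\{\pm\lambda_t(X_t-\mu)-\psi(\lambda_t)y_t\}\mid\mathcal F_{t-1}\big]\le1 .$$

For $t\ge2$ this is due to Howard et al. (2021), building on Fan et al. (2015). For $t=1$ it follows from Hoeffding's lemma, since $\psi(\lambda)\ge\lambda^2/2$. Ville's inequality then gives the bound of Waudby-Smith and Ramdas (2024): with probability at least $1-2e^{-L}$,

$$\Big|\sum_{s\le t}\lambda_s(X_s-\mu)\Big|\le L+\sum_{s\le t}\psi(\lambda_s)y_s\quad\text{for all }t.\tag{2}$$

The associated estimate is $\hat\mu_t=\sum_{s\le t}\lambda_sX_s/\sum_{s\le t}\lambda_s$.

We derive the weights from predictable *targets* $\rho_t\ge0$, where $\rho_t$ is the accuracy aimed for at step $t$. Set $W_0=2$ and, for $t\geq1$,

$$W_t=(\sqrt{V_t}+2)^2,\qquad A_t=\sum_{s\le t}\rho_s,\qquad\lambda_t=\frac{A_t}{A_t+W_{t-1}}.\tag{3}$$

These weights compete with every constant weight on every path, with no additive regret. The only cost is that $V_t$ is enlarged to $W_t$.

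**Lemma 1.** *For all targets, all $t$ and all $\lambda\in[0,1)$,*

$$\sum_{s\le t}\big(\rho_s\lambda_s-\psi(\lambda_s)y_s\big)\ge\lambda A_t-\psi(\lambda)W_t .$$

*Proof.* We adapt the be-the-leader argument (Kalai & Vempala, 2005). Let

$$\Phi(A,W)=\max_{\lambda}\,(\lambda A-\psi(\lambda)W)=A-W\log(1+A/W).$$

The maximum is attained at $\lambda=A/(A+W)$, so

$$\Phi(A_t,W_{t-1})\le\Phi(A_{t-1},W_{t-1})+\rho_t\lambda_t.$$

By telescoping, it remains to show that $\Phi(A_t,W_{t-1})-\Phi(A_t,W_t)\ge\psi(\lambda_t)y_t$.

We have $\partial_W\Phi=-g(A/W)$, where $g(w)=\log(1+w)-w/(1+w)$, and $g(A_t/W_{t-1})=\psi(\lambda_t)$. The ratio $g(w)/w^2=\int_0^1\theta(1+\theta w)^{-2}d\theta$ is nonincreasing. Hence

$$\Phi(A_t,W_{t-1})-\Phi(A_t,W_t)\ge\psi(\lambda_t)\int_{W_{t-1}}^{W_t}\frac{W_{t-1}^2}{w^2}\,dw=\psi(\lambda_t)\,\frac{W_{t-1}(W_t-W_{t-1})}{W_t}.$$

We check that the last fraction is at least $y_t$. For $t=1$ it equals 1. For $t\ge2$ we may assume $y_t>0$. Put $a=\sqrt{V_{t-1}}$, $b=\sqrt{V_t}$, $z=a+b$ and $q=(b-a)/(a+2)$. Then

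$$W_t-W_{t-1}=(b^2-a^2)\Big(1+\frac4z\Big),\qquad y_t=(b^2-a^2)\Big(1+\frac1{t-1}\Big),\qquad\frac{W_t}{W_{t-1}}=(1+q)^2 .$$

From $b^2-a^2\le1$ we get $q\le\min\{1/2,1/(2z)\}$. From $V_1=0$ and $V_t\le t/4$ we get $z\le t-1$. Therefore

$$(1+q)^2\Big(1+\frac1{t-1}\Big)\le1+\frac{5q}2+\frac9{4z}\le1+\frac4z .\qquad∎$$

We will combine the lemma with the following consequence of $\psi(\lambda)\le\lambda^2/(2(1-\lambda))$. For $u,L>0$,

$$\lambda=\frac{\sqrt{2L}}{u+\sqrt{2L}}\quad\text{satisfies}\quad\lambda\big(u\sqrt{2L}+L\big)-\psi(\lambda)u^2\ge L.\tag{4}$$

## 3. Simultaneous Bounds

A *checkpoint* is a triple $p=(t,v,r)$ with $t\in\mathbb N^+$, $v\ge0$ and $r>0$. It is *active* if $V_t\le v$. It *fails* if it is active and $|\hat\mu_t-\mu|>r$. Its *level* $x_p$ is the positive solution of

$$tr=\sqrt{2vx_p}+3x_p,$$

so that (1) assigns it the nominal failure probability $3e^{-x_p}$. Any radius $c(t,V_t)$ that is nondecreasing in $V_t$, including those of EBStop and EBGStop, is described by the checkpoints $(t,v,c(t,v))$.

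For a set $S$ of checkpoints, define

$$\delta^*(S)=\inf_{\text{estimators}}\ \sup_{\text{admissible sequences}}\ \mathbb P[\text{some }p\in S\text{ fails}].$$

Here $\hat\mu_t$ may be any function of $X_1,\dots,X_t$ and an independent random seed.

Checkpoints $(t_k,v_k,r_k)$ form a *chain* if

$$v_{k+1}\ge2v_k+1\quad\text{and}\quad r_{k+1}\le r_k/2\quad\text{for all }k.$$

The *height* of $S$ is the supremum of the lengths of its chains. A checkpoint is *$x$-regular* if its level lies in $[1,x]$ and $10^4x^3\le v\le t/4$.

**Theorem 1** (Height). *Let $x\ge1$ and let $S$ have height $H$.*

*(i) If every level in $S$ is at least $x$, then $\delta^*(S)\le240\,x\,He^{-x}$.*

*(ii) If every checkpoint in $S$ is $x$-regular, then*

$$\delta^*(S)\ge\min\Big\{\frac18,\ \frac{He^{-x}}{12000\,x^{3/2}}\Big\},$$

*and $\delta^*(S)=1$ if $H=\infty$. Both statements in (ii) hold even when the data are restricted to be independent and $[0,1]$-valued.*

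When the levels vary, the height is replaced by a sum. Let

$$\mathcal K_a(S)=\sup_{\text{chains }\mathcal C\subseteq S}\ \sum_{p\in\mathcal C}x_p^{\,a}e^{-x_p}.$$

**Theorem 2** (Chain Sums). *Let all levels in $S$ be at least 1, and let $S^\circ$ consist of its checkpoints with $10^5x_p^3\le v\le t/4$. Then*

$$\min\Big\{\frac18,\ \frac{\mathcal K_{-3}(S^\circ)}{250000}\Big\}\le\delta^*(S)\le1100\,\mathcal K_3(S).$$

For a checkpoint in $S^\circ$, a factor $x^{\pm3}$ in the nominal failure probability corresponds to a relative change of $O((\log x)/x)$ in the radius.

### 3.1. Checkpoints That Share a Budget

Call $S$ an *antichain* if it contains no two checkpoints with $v<v'$ and $r>r'$. The checkpoints of an antichain may call for very different weights. Nevertheless, Algorithm 1 serves all of them with one weight sequence.

**Algorithm 1** Weights for an antichain $S$ with levels at least $x$

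```
L ← x − log(3/2),  A ← 0,  W ← 2
for t = 1, 2, ... do
  θ_p ← W·sqrt(2L)/(sqrt(v_p) + 2) − A   for each p in S
  ρ_t ← max(0, sup_p min(θ_p, r_p))
  A ← A + ρ_t,  λ_t ← A/(A + W)
  Obtain X_t and report the λ-weighted mean
  W ← (sqrt(V_t) + 2)²
end for
```

**Theorem 3** (Antichains). *If $S$ is an antichain with all levels at least $x$, then $\delta^*(S)\le3e^{-x}$.*

Thus a whole antichain costs no more than a single use of (1).

*Proof.* We may assume $3e^{-x}<1$, so that $L>0$. Let $u_p=\sqrt{v_p}+2$, and let $\lambda^p$ be the weight in (4) for $u=u_p$. At step $s$, the difference $\lambda_s-\lambda^p$ has the sign of $\rho_s-\theta_p$.

Let $I_p$ be the closed interval with endpoints $\theta_p$ and $r_p$. If $I_p$ lay strictly to the left of $I_{p'}$, we would have $v_{p'}<v_p$ and $r_{p'}>r_p$, which is excluded. So the intervals intersect pairwise, and the supremum of their left endpoints lies in all of them. Every right endpoint is positive, so $\rho_s$ also lies in all of them. Consequently

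$$(r_p-\rho_s)(\lambda_s-\lambda^p)\ge0\quad\text{for all }s\text{ and all }p\in S.$$

Let $p=(t,v,r)$ be active, so that $W_t\le u_p^2$. Sum the last inequality over $s\le t$ and apply Lemma 1 with $\lambda=\lambda^p$. This gives

$$r\sum_{s\le t}\lambda_s-\sum_{s\le t}\psi(\lambda_s)y_s\ge\lambda^p\,tr-\psi(\lambda^p)u_p^2 .$$

Since $3\log(3/2)>1$ and $2L+1\ge2\sqrt{2L}$,

$$tr\ge\sqrt{2vL}+3L+1\ge u_p\sqrt{2L}+L.$$

By (4), we obtain $r\sum\lambda_s\ge L+\sum\psi(\lambda_s)y_s$. Hence no checkpoint fails on the event (2), whose complement has probability at most $2e^{-L}=3e^{-x}$. ∎

### 3.2. Improving the Union Bound

The quantity $\delta^*$ is countably subadditive. Indeed, given estimators for sets $S_1,S_2,\dots$, intersect at time $t$ all the intervals that their active checkpoints assert, and report the midpoint. If none of these checkpoints fails, the intersection contains $\mu$ and is no longer than any of the intervals.

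*Proof of Theorem 1(i).* Assume $H<\infty$. Let $m=\lceil x\rceil$ and $\beta=2^{1/m}$. In each checkpoint, round $\sqrt v+1$ up and $r$ down to integer powers of $\beta$. The result $(t,\tilde v,\tilde r)$ fails whenever the original does.

Put $x'=\beta^{-4}x-1/2\ge x-4\log2-1/2$, so that $3e^{-x'}\le80e^{-x}$. We may assume $x'>0$, since otherwise the bound is trivial. As $\sqrt{\tilde v}\le\beta\sqrt v+1/x$,

$$\sqrt{2\tilde vx'}+3x'\le\beta^{-1}\sqrt{2vx}+\sqrt{2/x}+3\beta^{-4}x-\tfrac32\le\beta^{-1}tr\le t\tilde r .$$

So every rounded checkpoint has level at least $x'$.

Order the rounded checkpoints by $p\prec p'$ if $\tilde v<\tilde v'$ and $\tilde r>\tilde r'$. Over $m+1$ steps of this order, the original $\sqrt v+1$ at least doubles and the original $r$ at least halves. Every increasing sequence therefore has length at most $(m+1)H\le3xH$.

Following Mirsky (1971), group the checkpoints by the length of the longest increasing sequence that ends at them. This yields at most $3xH$ antichains. Theorem 3 and subadditivity complete the proof. ∎

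### 3.3. The Lower Bound

We first record estimates that will be used three times. Let $\eta=1/(10x)$. For an $x$-regular checkpoint put $\tau=\sqrt{v/t}\le1/2$. The definitions give

$$\sqrt{2v}\le tr\le(1+\eta/4)\sqrt{2vx}\le\tfrac32\sqrt{vx},\qquad r\le\eta\tau/10.\tag{5}$$

To *thin* a sequence of checkpoints, we keep every $m$-th one, starting with the first, where

$$m=\lceil14x\rceil\le15x,\qquad\gamma=2^{-m}\le\frac{e^{-x}}{6000x}.$$

A thinned chain has $v_k\le\gamma v_{k+1}$ and $r_{k+1}\le\gamma r_k$. By (5) its times $t_k$ increase. *Block $k$* consists of the times in $(t_{k-1},t_k]$, with $t_0=0$.

*Proof of Theorem 1(ii).* We hide one bit of $\mu$ at each checkpoint, in the spirit of the nested testing problems of Duchi and Haque (2024). The variance changes between blocks so that every checkpoint is just active.

Let $\kappa=e^{-x}/(200\sqrt x)$. Take a thinned chain with $K=\min\{\lceil H/m\rceil,\lfloor1/\kappa\rfloor\}$ checkpoints, and set

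$$\sigma_k=(1-\eta)\tau_k,\qquad a_k=(1+\eta)r_k\le\eta\tau_k/8,\qquad q_k=a_k/\sigma_k\le\eta/7 .$$

Note that $\sum_{i>k}a_i\le2\gamma a_k<\eta r_k$.

**The data.** Draw independent fair signs $\xi_1,\dots,\xi_K$. Let $\mu_k=\frac12+\sum_{i\le k}\xi_ia_i$ and $\mu=\mu_K$. In block $k$ let

$$X_s=\mu_{k-1}+\sigma_k\zeta_s,$$

where, given $\xi$, the signs $\zeta_s$ are independent with mean $(\mu-\mu_{k-1})/\sigma_k$. After time $t_K$ let $X_s=\mu$. Call this law $P$.

We have $|\mu_k-\frac12|\le\eta/8$ and $\sigma_k\le(1-\eta)/2$. So, given $\xi$, the observations are independent, lie in $[0,1]$ and have mean $\mu$.

**Every checkpoint is active.** In a block $i<k$ we have $|X_s-\mu_{k-1}|\le\sigma_i+2a_i\le\tau_i$. Therefore

$$V_{t_k}\le\sum_{s\le t_k}(X_s-\mu_{k-1})^2\le\sum_{i<k}v_i+(1-\eta)^2v_k\le v_k .$$

Let $G_k=\{\xi_k(\hat\mu_{t_k}-\mu_{k-1})>0\}$. Since $a_k-\sum_{i>k}a_i>r_k$, checkpoint $k$ fails unless $G_k$ occurs.

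**Decoupling the blocks.** Let $Q$ be the law obtained by changing the mean of the signs in block $k$ to $\xi_kq_k$. By (5) and $\eta\le1/10$,

$$\frac{t_kq_k^2}{1-q_k^2}\le2x\,\frac{(1+\eta/4)^2(1+\eta)^2}{(1-\eta)^3}\le2x(1+8\eta)=2x+1.6\le3.6x.\tag{6}$$

The Kullback–Leibler divergence between signs with means $q'$ and $q$ is at most $(q'-q)^2/(1-q^2)$. In block $k$ the means under $P$ and $Q$ differ by at most $2\gamma q_k$. Thus $\mathrm{KL}(P\|Q)\le14.4\gamma^2xK$, and Pinsker's inequality gives

$$\mathrm{TV}(P,Q)\le3\gamma\sqrt{xK}\le K\kappa/4.\tag{7}$$

**Each bit is hard.** Consider guessing a fair sign $\xi$ from $n=t_k$ independent signs with mean $\xi q_k$. Let $\alpha=\operatorname{artanh}q_k$, and let $Z$ be a sum of $n$ fair signs. The two likelihood ratios with respect to fair signs are $(1-q_k^2)^{n/2}e^{\pm\alpha Z}$. The smallest error probability is therefore

$$\tfrac12(1-q_k^2)^{n/2}\,\mathbb E e^{-\alpha|Z|}.$$

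By (6), $(1-q_k^2)^{n/2}\ge e^{-x-0.8}$. Since $\alpha\le q_k/(1-q_k^2)$, we also have $\alpha\le1$ and $\alpha\sqrt n\le2\sqrt x$.

On the integers with the parity of $n$, the mass function of $Z$ is nonincreasing in $|Z|$. By Chebyshev's inequality, at least $3/4$ of the mass lies on the at most $3\sqrt n$ such points in $[-2\sqrt n,2\sqrt n]$. The interval $[-1/\alpha,1/\alpha]$ contains at least $1/(2\alpha)$ such points. Hence

$$\mathbb P[|Z|\le1/\alpha]\ge\min\Big\{\frac34,\frac1{8\alpha\sqrt n}\Big\}\ge\frac1{16\sqrt x}.$$

The error probability is thus at least $e^{-x-1.8}/(32\sqrt x)\ge\kappa$.

**Combining the bits.** Under $Q$, condition on the estimator's seed and on the bits and signs of the first $k-1$ blocks. This determines $G_1,\dots,G_{k-1}$ and $\mu_{k-1}$. The event $G_k$ then requires a correct guess of $\xi_k$ from at most $t_k$ signs. So $Q[\bigcap_kG_k]\le(1-\kappa)^K\le1-K\kappa/2$, and (7) gives

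$$P[\text{some checkpoint fails}]\ge\frac{K\kappa}4\ge\min\Big\{\frac18,\frac{H\kappa}{60x}\Big\}.$$

Some fixed value of $\xi$ gives at least this failure probability.

If $H=\infty$, the construction works with $K$ and $m$ arbitrarily large. The failure probability is at least $1-(1-\kappa)^K-3\gamma\sqrt{xK}$. Let $m\to\infty$ and then $K\to\infty$. ∎

*Proof of Theorem 2.* Let $H_j$ and $H_j^\circ$ be the heights of the parts of $S$ and $S^\circ$ with levels in $[j,j+1)$. We have $H_jj^3e^{-j-1}\le\mathcal K_3(S)$. Theorem 1(i) and subadditivity give

$$\delta^*(S)\le240e\,\mathcal K_3(S)\sum_j j^{-2}\le1100\,\mathcal K_3(S).$$

The $j$-th part of $S^\circ$ is $(j+1)$-regular. If $\delta^*(S)<1/8$, Theorem 1(ii) gives $H^\circ_j\le12000(2j)^{3/2}e^{j+1}\delta^*(S)$. Therefore

$$\mathcal K_{-3}(S^\circ)\le\sum_jH_j^\circ j^{-3}e^{-j}\le250000\,\delta^*(S).\qquad∎$$

### 3.4. Results: Identically Distributed Data

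The lower bound cannot be deduced from a law of the iterated logarithm for i.i.d. data. Fix $x\ge1$, let $v_0=\lceil10^4x^3\rceil$, and take the checkpoints of level $x$ with

$$v_k=4^kv_0,\qquad t_k=4\cdot16^kv_0,\qquad k\ge0.$$

They form an infinite $x$-regular chain, so $\delta^*=1$. Yet on i.i.d. data the sample mean fails with probability $O(e^{-x})$.

To see this, let $\sigma^2$ be the variance and let $\phi_k=\sigma^2t_k/v_k=4^k\phi_0$.

- If $\phi_k\le1/2$, Bernstein's inequality bounds the failure probability of checkpoint $k$ by $2\exp(-\min\{x/(2\phi_k),2^kx\})$.
- At most two indices have $1/2<\phi_k\le8$, and (1) applies to them.
- If $\phi_k>8$, use $V_{t_k}\ge\sum_{i\le t_k/2}(X_{2i-1}-X_{2i})^2/2$. The sum has independent terms in $[0,1]$ and mean above $4v_k$. By the Chernoff bound, the checkpoint is active with probability at most $e^{-v_k/2}$.

Each case contributes $O(e^{-x})$ in total.

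### 3.5. Results: Estimators That Ignore Order

Call an estimator *symmetric* if each $\hat\mu_t$ is a deterministic function of the multiset $\{X_1,\dots,X_t\}$. Such estimators, which include the sample mean, cannot attain Theorem 1(i). We use the following form of Farrell's (1964) counting argument.

**Lemma 2.** *Let $Q_0,\dots,Q_K$ be laws of a sequence of independent signs, fair under $Q_0$, together with auxiliary variables that are independent of the signs and have the same law under each $Q_k$. Let $0=n_0\le\dots\le n_K$, and let the event $E_k$ depend only on the auxiliary variables and the first $n_k$ signs. Suppose that, for each $k\ge1$, $Q_k[E_k]\ge3/4$, and that under $Q_k$ the squared means of the first $n_k$ signs sum to at most $b$, while those of the first $n_{k-1}$ sum to at most $1/32$. Then*

$$Q_0\Big[\bigcup_kE_k\Big]\ge\min\{1/8,\ Ke^{-b}/4\}.$$

*Proof.* Suppose the left side is below $1/8$. Pinsker's inequality gives $Q_k[\bigcup_{i<k}E_i]\le1/4$. So the disjoint events $F_k=E_k\setminus\bigcup_{i<k}E_i$ satisfy $Q_k[F_k]\ge1/2$. For signs with means $q_s$, the likelihood ratio has second moment $\prod_{s\le n_k}(1+q_s^2)\le e^b$ under $Q_0$. By the Cauchy–Schwarz inequality, $Q_0[F_k]\ge e^{-b}/4$. ∎

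**Theorem 4** (Symmetric Estimators). *Suppose $S$ contains $B$ $x$-regular checkpoints with $v_{k+1}\ge2v_k+1$, whatever their radii. Every symmetric estimator fails on some admissible sequence with probability at least $\min\{1/8,Be^{-86x}\}$.*

*Proof.* Thin the checkpoints, leaving $K\ge B/(15x)$. Assume that the estimator fails with probability at most $1/8$ on every admissible sequence.

The auxiliary variables are independent $N_k\sim\mathrm{Bin}(t_k,2v_k/t_k)$. Let $D_k$ be the multiset consisting of $(1+\zeta_s)/2$ for $s\le N_k$ and $t_k-N_k$ copies of $1/2$. Its sum of squared deviations is at most $N_k/4$. Let

$$E_k=\{v_k\le N_k\le4v_k\ \text{ and }\ \hat\mu_{t_k}(D_k)>\tfrac12+r_k\}.$$

Under $Q_k$, give every sign the mean $3t_kr_k/v_k$. Then $D_k$ is distributed as an i.i.d. sample with mean $\frac12+3r_k$. Chebyshev's inequality for $N_k$ gives $Q_k[E_k]\ge7/8-2/v_k\ge3/4$. With $n_k=\lfloor4v_k\rfloor$, the two sums in Lemma 2 are at most $81x$ and $81x\gamma\le1/32$, by (5). Hence $Q_0[\bigcup_kE_k]\ge\min\{1/8,Be^{-86x}\}$.

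Now consider a source that draws all the $N_k$ in advance and emits fair bits. At each time $N_k\in[v_k,4v_k]$ it checks whether $E_k$ holds. These times increase with $k$. After the first success it emits $1/2$ forever. This sequence is admissible with mean $1/2$. If the first success has index $k$, then the sample at time $t_k$ is $D_k$, and checkpoint $k$ fails. ∎

Table 1 compares the two counts. The heights follow from two observations: at a fixed level, $t$ at least doubles along a chain, and the checkpoints with $t=4^kt_0$ and $v=t/4$ form a chain.

*Table 1.* Families of $x$-regular checkpoints of level $x$, for fixed $x$, large $n$ and small $r$.

| All checkpoints with | Height $H$ | Variance scales $B$ |
|---|---|---|
| $t\le n$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $n/D\le t\le n$, where $2\le D\le\sqrt n$ | $\Theta(\log D)$ | $\Theta(\log n)$ |
| $t=n$ | $1$ | $\Theta(\log n)$ |
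| radius $r$ | $1$ | $\Theta(\log(1/r))$ |

## 4. Stopping Rules

Theorem 3 gives a class of rules that need no union bound. Let $h(t)>0$ be a nondecreasing tolerance, and stop at the first time $T$ at which the radius in (1), with $x=\log(3/\delta)$, is at most $h(t)$. The checkpoints of level $x$ and radius $h(t)$ form an antichain, because their $v$ and $r$ are both nondecreasing in $t$. So, for admissible data, Algorithm 1 has error at most $h(T)$ with probability at least $1-\delta$.

Relative accuracy is harder, because the tolerance $\epsilon|\mu|$ is unknown. Let $\epsilon,\delta\in(0,1)$. We call a rule $(\epsilon,\delta)$-*correct* if, whenever $\mu\ne0$, the probability that it stops with $|\hat\mu-\mu|>\epsilon|\mu|$ is at most $\delta$.

### 4.1. ChainStop

Algorithm 2 takes an adapted nondecreasing process $\mathrm{LB}_t$, with $\mathrm{LB}_0=0$, that never exceeds $|\mu|$ with probability at least $1-\delta/3$.

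Any set $S$ with an estimator $\tilde\mu$ of failure probability at most $\delta/3$ provides such a process. Let $\mathrm{LB}_t$ be the supremum of $0$ and of $|\tilde\mu_s|-r$ over the active checkpoints $(s,v,r)$ with $s\le t$. If no checkpoint fails, then each active checkpoint gives $\mathrm{LB}_s\ge|\mu|-2r$.

**Algorithm 2** ChainStop

```
L ← log(3/δ),  A ← 0,  W ← 2,  t ← 0
repeat
  t ← t + 1
  A ← A + ε·LB_{t−1},  λ_t ← A/(A + W)
  Obtain X_t and update LB_t
  W ← (sqrt(V_t) + 2)²
until A ≥ sqrt(2LW) + L
return the λ-weighted mean
```

ChainStop is $(\epsilon,\delta)$-correct for all admissible sequences. Its targets are $\rho_t=\epsilon\,\mathrm{LB}_{t-1}$. When it stops, Lemma 1 and (4) give

$$L+\sum\psi(\lambda_s)y_s\le\sum\rho_s\lambda_s.$$

With probability at least $1-\delta$, both (2) and $\rho_s\le\epsilon|\mu|$ hold throughout, and then the error is at most $\epsilon|\mu|$. The stopping condition also shows that

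$$T\le n\quad\text{whenever}\quad\epsilon\,\mathrm{LB}_s\,(n-s)\ge\sqrt{2V_nL}+3L+1\ \text{ for some }s<n.\tag{8}$$

### 4.2. Analysis of Stopping Rules

A rule *meets the deadline* $(t,v,r)$ if $\mathbb P[T>t,\ V_t\le v]\le\delta$ whenever $|\mu|\ge r$. The next theorem shows that chains constrain every rule, whether or not it is built from confidence intervals.

**Theorem 5** (Deadlines). *Let $L=\log(3/\delta)$.*

*(i) Suppose that all levels in $S$ are at least 1, that $\mathcal K_3(S)\le\delta/3300$, and that $\epsilon tr\ge\sqrt{2vL}+3L$ for every $(t,v,r)\in S$. Then ChainStop meets the deadline $(2t,v,4r)$ for every $(t,v,r)\in S$, on all admissible sequences.*

*(ii) Suppose that, on independent admissible sequences, a rule is $(\epsilon,\delta)$-correct and meets $H$ deadlines that form an $x$-regular chain. Then $\delta\ge\min\{1/16,He^{-15x}\}$.*

The last hypothesis in (i) is the sample size that (1) asks for at accuracy $\epsilon r$. The chain condition does not involve $\epsilon$.

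*Proof.* For (i), use the estimator constructed for Theorem 2. Suppose that no checkpoint fails, $|\mu|\ge4r$ and $V_{2t}\le v$. Then $V_t\le v$, so $\mathrm{LB}_t\ge2r$. Now (8) applies with $s=t$ and $n=2t$.

For (ii), assume $\delta<1/16$ and thin the chain, leaving $K\ge H/(15x)$. In block $i$ let $X_s=\tau_i\zeta_s/2$. Then $V_{t_k}\le\sum_{i\le k}v_i/4\le v_k$. Under $Q_k$, bias the signs in the first $k$ blocks so that each $X_s$ has mean $r_k$. This extends to an admissible sequence by setting $X_s=r_k$ afterwards, so $E_k=\{T\le t_k\}$ has $Q_k[E_k]\ge1-\delta$.

By (5), the squared means of the signs in block $i\le k$ sum to at most $4t_ir_k^2/\tau_i^2\le9x\gamma^{2(k-i)}$. Lemma 2, with $n_k=t_k$ and $b=10x$, gives

$$Q_0[T\le t_K]\ge\min\{1/8,\ Ke^{-10x}/4\}.$$

On the other hand, a nonnegative output is wrong for every negative mean, and a nonpositive output is wrong for every positive mean. Letting the common mean tend to zero from each side gives $Q_0[T\le t_K]\le2\delta$. Thus $\delta\ge He^{-10x}/(120x)\ge He^{-15x}$. ∎

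For comparison with EBGStop, we work out one choice of $S$.

**Corollary 1.** *Let $S$ consist of the checkpoints $(t,4^k,r)$ of level $x_k=\log(9(k+1)(k+2)/\delta)$, for $t\ge1$ and $k\ge0$. Let the data be admissible, with $\mu\ne0$ and conditional variances at most an unknown $\sigma^2$. There is a universal constant $C$ such that, with probability at least $1-\delta$, ChainStop has*

$$T\le C\Big[1+\Big(\frac{\sigma^2}{\epsilon^2\mu^2}+\frac1{\epsilon|\mu|}\Big)\log\frac3\delta+\frac{\sigma^2}{\mu^2}\log\log\Big(e+\frac{\sigma^2}{|\mu|}\Big)\Big].$$

*Proof.* Each $k$ gives an antichain, so $S$ has failure probability at most $\sum_k3e^{-x_k}=\delta/3$. Since $e^w\le1+2w$ on $[0,1]$, Ville's inequality gives

$$V_n\le\sum_{s\le n}(X_s-\mu)^2\le2n\sigma^2+L\quad\text{for all }n$$

with probability at least $1-\delta/3$.

Put $z=\sigma^2/|\mu|$, $M=L+\log\log(e+z)$ and $s=\lceil C_1(1+z)M/|\mu|\rceil$, with $C_1\ge e$. Then $V_s\le4C_1(1+z)^2M$. The least $k$ for which $4^k$ exceeds this bound has $x_k=O(M+\log C_1)$. Its checkpoint at time $s$ therefore has $sr=O(\sqrt{C_1\log C_1}\,(1+z)M)$. For a large universal $C_1$ we get $r\le|\mu|/4$, and so $\mathrm{LB}_s\ge|\mu|/2$.

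Now (8) holds for some

$$n\le2s+O\Big(1+\frac{\sigma^2L}{\epsilon^2\mu^2}+\frac{L}{\epsilon|\mu|}\Big).$$

Substituting $s$ and using $\log\log(e+z)\le z$ gives the bound. ∎

The middle term is the bound of Dagum et al. (2000) for nonnegative i.i.d. data. In the bound for EBGStop the iterated logarithm multiplies that whole term. Here it appears only in a term free of $\epsilon$, and independence is not needed. That some iterated logarithm must remain for signed data goes back to Farrell (1964).

## 5. Conclusions and Future Work

For bounded data with a common conditional mean, the union bound behind empirical Bernstein stopping need only be taken along chains. Where the variance term sufficiently dominates, no estimator can relax this condition by more than constants and polynomial factors in the levels. Attaining it under dependence requires using the order of the observations.

Two gaps remain. The bounds of Theorem 1 differ by a factor of order $x^{5/2}$, and closing it would probably require a finer notion of chain. The exponents in Theorems 4 and 5(ii) have not been optimized, and their sharp values are open.
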